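# Who Underwrites the Peak? Limited Liability in Distributed Mechanisms for Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an energy community that pays a peak-demand charge over two or more time slots, and whose users are constrained only by individual capacity limits. A distributed mechanism computes each user's tax from the messages in her neighborhood. Such mechanisms can cover the community's bill at Nash equilibrium, but the bill is also due out of equilibrium. We ask how much a user must be prepared to pay, beyond what the energy company would charge her for the same consumption, if the bill is always to be covered. We call this amount her liability.

We study mechanisms that give each user her demand and have an efficient, individually rational equilibrium. On every connected network we determine the trade-off between the liabilities and the planner's worst-case deficit, up to an arbitrarily small slack in the liabilities. It consists of one linear inequality for each partition of the network. With equal capacities, the least common liability that prevents a deficit is between $2/h-1$ and $3/h$ times one user's largest peak bill, where $h$ is the symmetric vertex expansion. For $N$ users and bounded degree, it has order $N$ on trees, is at least of order $\sqrt N$ on planar networks, and is bounded on expanders. A second mechanism has short messages and concave payoffs. On networks of bounded degree, its largest liability is optimal up to a constant factor and an additive multiple of the largest individual peak bill. Its welfare loss never exceeds the sum of the users' regrets.

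## I. Introduction

Users of an energy community save money because their peaks do not coincide. The saving depends on the total load, which nobody observes when messages travel only between neighbors. Wei and Anastasopoulos [1] overcome this difficulty at equilibrium. They select a spanning tree of the message exchange network, let users quote summaries of distant demands, and penalize incorrect summaries. Each user receives what she demands. At every Nash equilibrium (NE) the allocation is optimal and the taxes cover the bill.

Suppose, however, that the two halves of a community settle separately. Each half has been told that the other sets the peak on Tuesday, so each consumes on Monday and pays no peak charge. Every user away from the border sees an equilibrium around her and is playing a best response. The energy company nevertheless bills a large Monday peak. Only the users on the border can see that something is wrong, so either they pay for it or the planner does.

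This suggests a design question. *How much must each user guarantee so that the planner is protected at every message profile, and how does the answer depend on the network?* We answer it for the model of [1] with individual capacity limits. One consequence is that passing to a spanning tree, which is harmless at equilibrium, can multiply the required guarantee by a factor of order $N$.

### A. Contributions

- We find the exact trade-off between liability and deficit for mechanisms that give each user her demand and have an efficient, individually rational NE. The lower bound (Theorem 1) allows arbitrary message spaces and discontinuous taxes. A Lipschitz mechanism attains it, up to any positive slack in the liabilities, with full implementation and exact budget balance at NE (Theorem 2). Other local allocation rules that respect the capacities save at most one individual peak bill per user.

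- For equal capacities we relate the answer to vertex expansion and separators (Corollary 2). On a bounded-degree tree with liabilities $o(N)$, the planner can lose a $1-o(1)$ fraction of the largest possible peak bill.

- We give a deficit-free mechanism with $O(T)$ numbers per link, where $T$ is the number of slots (Theorem 3). Its largest and total liabilities are optimal up to the individual peak bills and a factor proportional to the maximum degree (Corollary 3). It also limits the welfare loss caused by users who do not optimize. When marginal utilities are Lipschitz, a local learning algorithm converges to one of its equilibria.

### B. Related Literature

Mechanisms with neighborhood-based outcome functions were developed in [1]–[3], where the budget guarantees are stated at equilibrium. Balance away from equilibrium is obtained in [4] for a centralized mechanism at feasible demands, and in [5] for local public goods. Keeping individual payments affordable at all message profiles is a classical requirement in centralized implementation [6]. Recent work on energy communities combines revenue adequacy with individual rationality relative to the retail tariff, using a central coordinator [7]. To our knowledge, the liability forced by local communication has not been studied.

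The closest work in method is that of Feuilloley and Fraigniaud [8] on error-sensitive proof-labeling schemes. They paste together legal configurations to bound the number of nodes that detect an error, and use certificates containing the whole configuration for the converse. We borrow both ideas. In our setting the certificates are chosen strategically, and large fines for disagreement must not lock the users into an inefficient agreement. We also need the exact monetary value of each pasting.

Flows and expansion govern borrowing and risk sharing in networks of social collateral [9], [10], and liquidity in credit networks [11]. In those models payments travel along links of given capacity. Here the planner can move money freely, and the cut conditions come from the locality of information alone. Implementation with some non-optimizing players was introduced by Eliaz [12].

## II. Model and Preliminaries

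### A. Demand Management with a Peak Charge

There is a set $\mathcal N$ of $N\ge2$ users, and there are $T\ge2$ time slots. User $i$ consumes $x^i\in\mathcal X^i=[0,c^i]^T$, where $c^i>0$. Her private utility is $v^i(x^i)=\sum_t v^i_t(x^i_t)$, where the $v^i_t$ are arbitrary twice differentiable, strictly concave functions. We write $\mathcal X=\prod_i\mathcal X^i$ and $x^{\mathcal N}=\sum_i x^i$. For scalars indexed by users we write $c(W)=\sum_{i\in W}c^i$.

A load $u\in\mathbb R^T$ is billed $J(u)=\sum_t p_tu_t+p_0\max_t u_t$, with $p_0>0$. The optimal allocation is the unique maximizer over $\mathcal X$ of
$$U(x)=\sum_i v^i(x^i)-J(x^{\mathcal N}).$$
This is the model of [1] with a box as the feasible set.

Subtracting $\sum_t p_tx^i_t$ from each utility and each tax does not change the game. After also dividing by $p_0$, we may assume
$$J(u)=\max_t u_t .$$
Thus $c^i$ is the largest peak bill that user $i$ could incur alone.

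Let $\mathcal S$ be the probability simplex in $\mathbb R^T$, with vertices $\mathbf e_1,\dots,\mathbf e_T$. Call $(x,\mu)\in\mathcal X\times\mathcal S$ a *competitive pair* if
$$x^i\in\arg\max_{u\in\mathcal X^i}\{v^i(u)-\mu\cdot u\}\quad\forall i,\qquad \mu\cdot x^{\mathcal N}=J(x^{\mathcal N}). \tag{1}$$
These pairs are the saddle points of $\sum_i v^i(x^i)-\mu\cdot x^{\mathcal N}$. They exist by the minimax theorem, and their allocation is optimal. The payments $\mu\cdot x^i$ add up to the bill and leave each user a payoff of at least $v^i(0)$.

### B. Mechanism Design Preliminaries

The users are the vertices of a connected undirected graph with maximum degree $\Delta$. The neighbors of $i$ form the set $\mathcal N(i)$.

A *distributed mechanism* consists of message spaces $\mathcal M^i$, allocation functions $\hat x^i(m)\in\mathbb R^T$ and taxes $\hat t^i(m)\in\mathbb R$. Both $\hat x^i$ and $\hat t^i$ depend only on the messages of $i$ and her neighbors. Her payoff is $u^i(m)=v^i(\hat x^i(m))-\hat t^i(m)$. All equilibria below are pure. We say that the mechanism

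- is *demand-honoring* if $\hat x^i$ depends only on $m^i$, as it does in [1];
- is *admissible* if every utility profile has some NE with the optimal allocation and with $u^i\ge v^i(0)$ for all $i$;
- *fully implements competitive outcomes* if every utility profile has a NE, and every NE yields the allocation $x$ and the taxes $\mu\cdot x^i$ of a competitive pair.

The last property implies admissibility and exact budget balance at NE.

Define the *overcharge* of user $i$ and the planner's *deficit* by
$$O^i(m)=\hat t^i(m)-J(\hat x^i(m)),\qquad D(m)=J(\hat x^{\mathcal N}(m))-\sum_i\hat t^i(m).$$
The *liability* of $i$ is $\sup_m O^i(m)$. The mechanism is *deficit-free* if $D(m)\le0$ for all $m$.

## III. A Lower Bound for Distributed Mechanisms

For $W\subseteq\mathcal N$, let $W^\circ=\{i\in W:\mathcal N(i)\subseteq W\}$ and
$$\rho(W)=\min\{c(W^\circ),\,c(\mathcal N\setminus W)\}.$$
This is the load that the interior of $W$ can hide beneath a peak attributed to the users outside $W$.

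For a partition $\Pi$ of $\mathcal N$, put $\rho(\Pi)=\sum_{W\in\Pi}\rho(W)$. Let $\partial\Pi$ be the set of users with a neighbor in another part. For $K\in\mathbb R^N_+$, define
$$\Phi(K)=\max_\Pi\,\{\rho(\Pi)-K(\partial\Pi)\}. \tag{2}$$
The partition with one part shows that $\Phi(K)\ge0$.

**Lemma 1.** *Fix an admissible distributed mechanism, a partition $\Pi$ and $\varepsilon>0$. There are utilities and a message profile $m$ at which every user outside $\partial\Pi$ plays a best response, and for which the following hold.*

*(a) If the mechanism is demand-honoring, then*
$$D(m)+\sum_{i\in\partial\Pi}O^i(m)\ge\rho(\Pi)-\varepsilon. \tag{3}$$
*Moreover, welfare can be raised by at least $\rho(\Pi)-\varepsilon$ by changing only the allocations outside $\partial\Pi$.*

*(b) If each $\hat x^i$ takes values in $\mathcal X^i$, then (3) holds with $\rho(\Pi)-c(\partial\Pi)$ in place of $\rho(\Pi)$.*

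*Proof.* Choose $\eta>0$ with $\eta\sum_i(c^i)^2\le\varepsilon$. For each $W\in\Pi$, choose $x_W\in\mathcal X$ as follows:

- the users in $W^\circ$ consume only in slot 1, with total $\rho(W)$;
- the users in $W\setminus W^\circ$ consume nothing;
- the users outside $W$ consume only in slot 2, with total $\rho(W)$.

For the utilities
$$v^i_W(u)=u_2-\eta\|u-x^i_W\|_2^2,$$
the pair $(x_W,\mathbf e_2)$ is competitive. Admissibility therefore gives a NE $m_W$ with allocation $x_W$ and
$$\hat t^i(m_W)\le v^i_W(x^i_W)-v^i_W(0)\le\eta(c^i)^2\qquad(i\in W^\circ).$$

Now give every user $i$ the utility $v^i_W$ and the message $m^i_W$ of her own part $W$. Call the resulting profile $m$. A user in $W^\circ$ sees exactly the messages she sees at $m_W$. Hence the users outside $\partial\Pi$ play best responses, consume a total of $\rho(\Pi)$ in slot 1, and pay at most $\varepsilon$ together.

In case (a), the users in $\partial\Pi$ still consume nothing. The bill is $\rho(\Pi)$ and their overcharges equal their taxes, which gives (3). Welfare is $-\rho(\Pi)$, whereas the zero allocation has welfare at least $-\varepsilon$.

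In case (b), the bill is at least $\rho(\Pi)$, and $\hat t^i(m)\le O^i(m)+c^i$ for $i\in\partial\Pi$. ∎

Letting $\varepsilon\to0$ and maximizing over $\Pi$ gives the first half of our main result.

**Theorem 1.** *Suppose that an admissible distributed mechanism has liabilities at most $K\in\mathbb R_+^N$. If it is demand-honoring, then $\sup_mD(m)\ge\Phi(K)$. If it has any allocation rule with values in $\mathcal X$, then $\sup_mD(m)\ge\Phi(K+c)$.*

The profile in the proof involves no extreme messages. Each user sends a message that is an equilibrium message for her true utility, under some utilities of the others.

## IV. A Mechanism That Attains the Bound

To match Theorem 1, a user who sees serious disagreement must pay her entire liability. If every disagreement triggered this fine, inefficient agreements would become equilibria. We therefore exempt small disagreements from the fine, and use a separate small penalty to remove them.

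Fix $K\in\mathbb R^N_+$ and $\varepsilon>0$. Put $\delta=\varepsilon/(14N^2)$ and $C=c(\mathcal N)$.

### A. The Message Space

User $i$ reports a price vector and a demand for every user:
$$\theta^i=(\theta^{i,0},\theta^{i,1},\dots,\theta^{i,N})\in\mathcal S\times\mathcal X.$$
Block $0$ is measured in the norm $C\|\cdot\|_1$, and the other blocks in $\|\cdot\|_\infty$. The distance between two reports is the sum of the distances between their blocks.

User $k$ *owns* block $k$, and user 1 also owns block $0$. If $i$ does not own block $k$, let $n(i,k)$ be a neighbor of $i$ on a shortest path to its owner. As in [1], each user has a fixed helper $\phi(i)\in\mathcal N(i)$.

### B. The Allocation and Tax Functions

The allocation is $\hat x^i=\theta^{i,i}$. The price and total load reported by $i$'s helper are
$$\mu^{-i}=\theta^{\phi(i),0},\qquad Y^{-i}=\sum_{k\ge1}\theta^{\phi(i),k}.$$
Neither depends on $i$'s message. Define
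$$\sigma^i=\sum_{k=0}^N\operatorname{diam}\{\theta^{j,k}:j\in\mathcal N(i)\cup\{i\}\},\qquad \gamma^i=J(Y^{-i})-\mu^{-i}\cdot Y^{-i}.$$
Thus $\sigma^i$ measures disagreement around $i$, and $\gamma^i$ measures the failure of the last condition of (1) in her helper's report. Her *alarm level* is
$$a^i=\min\Big\{1,\ \big(\max\{\sigma^i,\gamma^i\}/\delta-1\big)^+\Big\}.$$
Her *error* is
$$E^i=\sum_{k\text{ not owned by }i}\|\theta^{i,k}-\theta^{n(i,k),k}\|+\mathbf 1\{i=1\}\big(J(Y^{-1})-\theta^{1,0}\cdot Y^{-1}\big)\ \ge 0.$$
Her tax is
$$\hat t^i=(1-a^i)\,\mu^{-i}\cdot\hat x^i+a^i\big(J(\hat x^i)+K^i\big)+\varepsilon\frac{E^i}{E^i+\delta}. \tag{4}$$
Since $\mu^{-i}\cdot\hat x^i\le J(\hat x^i)$, the tax is nondecreasing in $a^i$, and
$$\mu^{-i}\cdot\hat x^i\le\hat t^i\le J(\hat x^i)+K^i+\varepsilon. \tag{5}$$

### C. Properties

**Lemma 2.** *The mechanism (4) fully implements competitive outcomes.*

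*Proof.* If everyone reports the same competitive pair, all alarms and errors vanish. By (1) and (5), no deviation is profitable.

Conversely, consider a NE. Suppose $\theta^{i,k}\ne\theta^{n(i,k),k}$ for a block that $i$ does not own. By copying that neighbor's block, she introduces no new value into her neighborhood, so $\sigma^i$ does not increase. Her allocation, $\mu^{-i}$ and $\gamma^i$ are unchanged, while $E^i$ strictly decreases. This deviation is profitable. Hence every block agrees with its owner's, and all users report the same price $\mu$ and allocation $x$.

Now $\sigma^i=0$, so moving an owned block by at most $\delta$ leaves $a^i$ unchanged. If $\mu\cdot x^{\mathcal N}<J(x^{\mathcal N})$, user 1 can move $\theta^{1,0}$ slightly toward the vertex of a peak slot. This lowers $E^1$ and changes nothing else in her tax. Therefore $\mu\cdot x^{\mathcal N}=J(x^{\mathcal N})$, and all alarms and errors vanish.

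Finally, user $i$ can obtain any $u\in\mathcal X^i$ within distance $\delta$ of $x^i$ for the tax $\mu\cdot u$. So $x^i$ is a local maximizer of $v^i(u)-\mu\cdot u$, and by concavity a global one. Thus (1) holds. ∎

**Lemma 3.** *The mechanism (4) satisfies $D(m)\le\Phi(K)$ at every message profile.*

*Proof.* See Appendix A. ∎

Lemmas 2 and 3 and inequality (5) give the second half of the main result.

**Theorem 2.** *For every $K\in\mathbb R^N_+$ and $\varepsilon>0$ there is a demand-honoring distributed mechanism that fully implements competitive outcomes, has liabilities at most $K^i+\varepsilon$, and never has a deficit above $\Phi(K)$. Its message spaces are polytopes and its outcome functions are Lipschitz.*

Combining Theorems 1 and 2 in the case of zero deficit gives the following.

**Corollary 1.** *For $K\in\mathbb R^N_+$, the following are equivalent.*

1. *For every $\varepsilon>0$, some admissible, demand-honoring, deficit-free distributed mechanism has liabilities at most $K^i+\varepsilon$.*
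2. *$K(\partial\Pi)\ge\rho(\Pi)$ for every partition $\Pi$.*

*In particular, the infimum over such mechanisms of the largest individual liability is*
$$K^*=\max_{|\Pi|\ge2}\frac{\rho(\Pi)}{|\partial\Pi|}. \tag{6}$$

To estimate $K^*$, write $\partial W$ for the set of endpoints of links between $W$ and its complement. For $\Pi=\{W,\mathcal N\setminus W\}$, the definition of $\rho$ gives
$$\rho(\Pi)\ge2\min\{c(W),c(\mathcal N\setminus W)\}-c(\partial W). \tag{7}$$
The *symmetric vertex expansion* of the network is
$$h=\min_{0<|W|\le N/2}\frac{|\partial W|}{|W|}.$$

**Corollary 2.** *Let $c^i=1$ for all $i$.*

*(a) $K^*=0$ if and only if the network is complete.*

*(b) $2/h-1\le K^*\le3/h$.*

*(c) Suppose that deleting $s$ users leaves components of size at most $N/2$. Then for every $k\ge0$,*
$$\Phi(k,\dots,k)\ge N-(k+1)(\Delta+1)s,\qquad\text{and hence}\qquad K^*\ge\frac{N}{(\Delta+1)s}-1.$$

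*Proof.* See Appendix B. ∎

In (c) one can take $s=1$ for a tree, by deleting a centroid, and $s=O(\sqrt N)$ for a planar graph [13]. Since $K^*\le N$ always, bounded-degree trees have $K^*=\Theta(N)$. There are also families of cubic graphs with $h$ bounded away from zero [14]. These have $K^*=O(1)$, while each of their spanning trees has $K^*\ge N/4-1$.

## V. A Mechanism with Short Messages

The mechanism (4) asks each user for $(N+1)T$ numbers, and its payoffs need not be concave. We now remove both drawbacks. Users will shift load to their neighbors, for accounting purposes only, until the individual peaks add up to the community's peak.

Choose link weights $w^{ij}=w^{ji}\ge0$, and put $d^i=\sum_{j}w^{ij}$. Here and below, $j$ ranges over $\mathcal N(i)$. We require
$$d^i\ge c^i\quad\forall i,\qquad \sum_{i\in W,\ j\notin W}w^{ij}>\min\{c(W),c(\mathcal N\setminus W)\}\quad\forall\,\emptyset\ne W\subsetneq\mathcal N. \tag{8}$$

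### A. The Message Space

User $i$ announces a demand $y^i\in\mathcal X^i$, a price $s^i\in\mathcal S$, and a load $g^{ij}\in[0,w^{ij}]^T$ to be shifted to each neighbor $j$. Her retained load and her accounting load are
$$o^i=y^i-\sum_jg^{ij},\qquad z^i=o^i+\sum_jg^{ji}.$$
These satisfy
$$z^{\mathcal N}=y^{\mathcal N},\qquad\sum_is^i\cdot(y^i-z^i)=\sum_{i,j}(s^i-s^j)\cdot g^{ij}. \tag{9}$$

Following the proxy technique of [1], [3], she also announces, for each neighbor $j$, a proxy $\beta^{ij}\in[-d^j,c^j]^T$ for $o^j$ and a proxy $\pi^{ij}\in\mathcal S$ for $s^j$. Her message has $T(2+3|\mathcal N(i)|)$ numbers.

### B. The Allocation and Tax Functions

The allocation is $\hat x^i=y^i$. The following quantities depend only on the messages of $i$'s neighbors:
$$\bar s^i=\sum_j\frac{w^{ij}}{d^i}\pi^{ji},\qquad\bar z^i=\sum_j\frac{w^{ij}}{d^i}\beta^{ji}+\sum_jg^{ji}.$$
Put $B^{ij}(a,g)=\sum_t(w^{ij}a_t^+-a_tg_t)$. The tax is
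$$\begin{aligned}\hat t^i={}&\bar s^i\cdot y^i+\big(J(\bar z^i)-s^i\cdot\bar z^i\big)+\sum_jB^{ij}(\bar s^i-s^j,g^{ij})\\&+\sum_j2w^{ij}\Big(\frac{\|\beta^{ij}-o^j\|_\infty}{d^j}+\|\pi^{ij}-s^j\|_1\Big).\end{aligned} \tag{10}$$

The first term is the payment for her demand. The second asks her to price the peak of her accounting load. The third asks her to shift load toward lower prices, and the fourth asks for correct proxies.

The last three terms are nonnegative. They involve separate components of her message, and she can always make all of them zero. Her *regret* is therefore
$$r^i(m):=\max_{\tilde m^i}u^i(\tilde m^i,m^{-i})-u^i(m)=\max_{u\in\mathcal X^i}\{v^i(u)-\bar s^i\cdot u\}-u^i(m). \tag{11}$$

### C. Properties

**Theorem 3.** *Under (8), the mechanism (10) has the following properties.*

*(a) Each payoff is concave in the user's own message, and the mechanism fully implements competitive outcomes.*

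*(b) It is deficit-free, and the liability of user $i$ is at most $13d^i$.*

*(c) At every message profile, $\max_{x\in\mathcal X}U(x)-U(y)\le\sum_ir^i(m)$.*

*(d) If all users outside a set $F$ play best responses, then $U(x)-U(y)\le13\,d(F)$ for every $x\in\mathcal X$ that agrees with $y$ on $F$.*

*Proof.* See Appendix C. ∎

**Corollary 3.** *If $\Phi(K)=0$, the weights $w^{ij}=K^i+c^i+K^j+c^j$ satisfy (8). With these weights, the largest liability is at most $26\Delta\max_i(K^i+c^i)$ and the total liability is at most $26\Delta\sum_i(K^i+c^i)$.*

*Proof.* Every user in $\partial W$ is an endpoint of a crossing link. So the weight of the cut is at least $K(\partial W)+c(\partial W)$. By $\Phi(K)=0$ and (7), this is at least $2\min\{c(W),c(\mathcal N\setminus W)\}$. Clearly $d^i\ge c^i$. Finally, $\max_id^i\le2\Delta\max_i(K^i+c^i)$ and $\sum_id^i\le2\Delta\sum_i(K^i+c^i)$. ∎

The number $K^*$ also measures fault tolerance. Take unit capacities and $K^i=K^*$. By Theorem 3(d), the loss is at most $26\Delta(K^*+1)$ per non-optimizing user. Conversely, apply Lemma 1(a) to a partition attaining (6). In every admissible demand-honoring distributed mechanism, the worst-case loss per such user is at least $K^*$.

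### D. A Learning Algorithm

Let $\xi=(y,s,g)$, and let users reset their proxies to the correct values after every update. This reset is a best response in those components. The gradient of user $i$'s payoff in her other components is then
$$G^i(\xi)=\big(\nabla v^i(y^i)-s^i,\ \ z^i,\ \ (s^i-s^j)_{j\in\mathcal N(i)}\big),$$
which she can compute locally. Let users take extragradient steps, each projecting onto her own message set:
$$\xi'=\operatorname{Proj}(\xi+\alpha G(\xi)),\qquad\xi^+=\operatorname{Proj}(\xi+\alpha G(\xi')).$$

**Corollary 4.** *Suppose (8) holds and the gradients $\nabla v^i$ are Lipschitz on $\mathcal X^i$. Let $\Lambda$ be a Lipschitz constant of $G$. For $0<\alpha<1/\Lambda$, the messages converge to a NE of (10), and no round has a deficit.*

*Proof.* By (9), the linear part of $G$ is skew-symmetric, so concavity of the utilities makes $-G$ monotone. Korpelevich's theorem [15] states that, for a monotone $\Lambda$-Lipschitz map on a compact convex set, extragradient iterates with $0<\alpha<1/\Lambda$ converge to a solution of the associated variational inequality. With correct proxies, that inequality is the first-order condition of every user's concave problem. Hence the limit is a NE. The last claim is Theorem 3(b). ∎

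## VI. A Concrete Example

Take 1024 users, each with a 10 kW connection, and a peak price of 10 dollars per kW. One unit of liability is then 100 dollars. Let the network be the ten-dimensional hypercube.

Suppose first that the designer keeps only a Hamiltonian path. Cutting it in the middle gives $\rho(\Pi)=1022$ and $|\partial\Pi|=2$. No partition does better, because $\rho(\Pi)\le N-|\partial\Pi|$ and $|\partial\Pi|\ge2$. Thus $K^*=511$, and some household must guarantee 51,100 dollars. If guarantees are capped at 100 dollars, the planner's worst-case deficit is at least 102,000 dollars, out of a largest possible peak bill of 102,400.

A better tree helps only in part. By Corollary 2(c), every spanning tree has $K^*\ge1024/11-1>92$.

Now keep the whole hypercube. By its edge-isoperimetric inequality [14], at least $|W|$ links leave any $W$ with $|W|\le N/2$. Each link has two endpoints and each user has ten links, so $h\ge1/5$. Corollary 2(b) gives $K^*\le15$. Any guarantee above 1,500 dollars per household therefore suffices.

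## VII. Conclusions

We determined the liabilities needed to cover a peak charge at every message profile, for admissible demand-honoring distributed mechanisms with individual capacity limits. They are described, up to arbitrarily small slack, by the partition inequalities of Corollary 1. Links that are redundant at equilibrium can reduce them by a factor of order $N$.

Several questions remain. We do not know whether short messages can attain the exact bound, or whether the factor $\Delta$ in Corollary 3 can be removed. We have not treated constraints that couple different users. Our deficit-free mechanisms may also collect a surplus out of equilibrium, which we have not tried to minimize.

## Appendix

### A. Proof of Lemma 3

Fix a profile and write $x^i=\hat x^i$. Let $\tilde t^i$ be the tax (4) without its last term, so that $\tilde t^i\ge\mu^{-i}\cdot x^i\ge0$. Put $\tilde D=J(x^{\mathcal N})-\sum_i\tilde t^i$ and $E=\sum_iE^i$. We prove
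$$\tilde D\le4E\qquad\text{and}\qquad\tilde D\le\Phi(K)+\varepsilon/2. \tag{12}$$

These bounds suffice. If all $E^i\le\delta$, the omitted terms total at least $\varepsilon E/(2\delta)\ge4E$, so $D\le0$. Otherwise one omitted term is at least $\varepsilon/2$, so $D\le\Phi(K)$.

*The first bound.* Let $\mu^*=\theta^{1,0}$. Following each block along its path to the owner shows that every report is within distance $E$ of $(\mu^*,x)$. In particular, $\|Y^{-1}-x^{\mathcal N}\|_\infty\le E$ and $\|\mu^{-i}-\mu^*\|_1\le E/C$. Hence
$$J(x^{\mathcal N})-\mu^*\cdot x^{\mathcal N}\le J(Y^{-1})-\mu^*\cdot Y^{-1}+2E\le3E,$$
and $\sum_i(\mu^*-\mu^{-i})\cdot x^i\le\sum_i c^iE/C=E$. Adding gives $\tilde D\le4E$.

*The second bound.* Let $Z=\{i:a^i=1\}$, and call the other users *calm*. A calm user has $\sigma^i<2\delta$ and $\gamma^i<2\delta$. Keep only the links with at least one calm endpoint, and let $\Pi$ be the partition into connected components. Every calm user is interior to her part, so $\partial\Pi\subseteq Z$.

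Let $\tau$ be a peak slot of $x^{\mathcal N}$. Define
$$b^i=\begin{cases}x^i_\tau-\tilde t^i,&i\notin Z,\\ x^i_\tau-J(x^i),&i\in Z.\end{cases}$$
Then $\tilde D=b(\mathcal N)-K(Z)$. We bound $b(W)$ for each $W\in\Pi$ in two ways.

First, $b^i\le0$ on $Z$ and $b^i\le c^i$ for calm users. Therefore
$$b(W)\le c(W^\circ).$$
If $W$ has no calm user, then even $b(W)\le0\le\rho(W)$.

Otherwise, choose a calm user in $W$ and let $(\mu,\omega^1,\dots,\omega^N)$ be her helper's report. The helper lies in $W$, and
$$\sum_{k\in\mathcal N}(\omega^k_\tau-\mu\cdot\omega^k)<2\delta. \tag{13}$$
Reports at the two ends of a kept link are at distance less than $2\delta$. Hence every report in $W$ is within $\zeta=2N\delta$ of the chosen one.

For calm $i\in W$ we have $\phi(i)\in W$, so $\tilde t^i\ge\mu\cdot x^i-\zeta$. For $i\in W\cap Z$ we have $J(x^i)\ge\mu\cdot x^i$. In both cases, since $\|x^i-\omega^i\|_\infty\le\zeta$,
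$$b^i\le x^i_\tau-\mu\cdot x^i+\zeta\le\omega^i_\tau-\mu\cdot\omega^i+3\zeta.$$
Each term of (13) with $k\notin W$ is at least $-c^k$. Summing over $i\in W$ therefore gives
$$b(W)\le c(\mathcal N\setminus W)+2\delta+3\zeta|W|.$$

Together, the two estimates show that $b(W)\le\rho(W)+2\delta+3\zeta|W|$ for every part. Since $K\ge0$ and $N\ge2$,
$$\tilde D\le\rho(\Pi)-K(\partial\Pi)+2N\delta+6N^2\delta\le\Phi(K)+7N^2\delta.$$
As $7N^2\delta=\varepsilon/2$, this proves (12). ∎

### B. Proof of Corollary 2

(a) In a complete graph, no proper subset has an interior user, so $K^*=0$. If $i$ and $j$ are not adjacent, then $i$ is interior to $W=\mathcal N\setminus\{j\}$. Hence $\rho(W)=1$ and $K^*>0$.

(b) Applying (7) to a set attaining $h$ gives the lower bound. For the upper bound, take a partition $\Pi$ with at least two parts. If $W$ is a union of parts, then $\partial W\subseteq\partial\Pi$.

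Suppose some part $W$ has $|W|\ge N/2$. Both $\rho(W)$ and the sum of $\rho$ over the other parts are at most $N-|W|$. Also $|\partial\Pi|\ge h(N-|W|)$. The ratio in (6) is thus at most $2/h$.

Otherwise, some union of parts has size between $N/3$ and $2N/3$. Indeed, take one part of size at least $N/3$ if there is one, and otherwise add parts until that size is reached. Then $|\partial\Pi|\ge hN/3$ and $\rho(\Pi)\le N$, so the ratio is at most $3/h$.

(c) Let $\Pi$ consist of the components and of the deleted users as singletons. Every part has size at most $N/2$, so $\rho(W)=|W^\circ|$ and $\rho(\Pi)=N-|\partial\Pi|$. Each user in $\partial\Pi$ is deleted or adjacent to a deleted user, so $|\partial\Pi|\le(\Delta+1)s$. Substitute into (2) and (6). ∎

### C. Proof of Theorem 3

Define
$$V=\sum_{i,j}w^{ij}\sum_t(s^i_t-s^j_t)^+,\qquad\lambda^i=\|\bar s^i-s^i\|_1.$$
The entries of $\bar s^i-s^i$ sum to zero, so
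$$|(\bar s^i-s^i)\cdot u|\le c^i\lambda^i/2\qquad(u\in\mathcal X^i). \tag{14}$$

*Step 1: Loads can be aligned.* Let $x\in\mathcal X$ and $\mu\in\mathcal S$ satisfy $\mu\cdot x^{\mathcal N}=J(x^{\mathcal N})$. We claim that there are shifts $g^{ij}\in[0,w^{ij}]^T$ whose accounting loads, for demands $x$, satisfy
$$\mu\cdot z^i=J(z^i)=\mu\cdot x^i\qquad\forall i. \tag{15}$$

We use Gale's theorem [16]. A capacitated directed network has a flow with net outflow at least $b^i$ at every node $i$ if and only if, for every node set $W$, the capacity leaving $W$ is at least $b(W)$.

Fix $t$ and put $b^i=x^i_t-\mu\cdot x^i$. Then $|b^i|\le c^i$ and $b(\mathcal N)\le0$. Thus $b(W)\le c(W)$, and also $b(W)\le-b(\mathcal N\setminus W)\le c(\mathcal N\setminus W)$. By (8), the required flow exists.

Doing this for every slot gives $\mu\cdot z^i\le J(z^i)\le\mu\cdot x^i$. The outer terms have the same sum over $i$, which proves (15).

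Every $x\in\mathcal X$ admits such a $\mu$. Applying (9) to these shifts gives, for arbitrary prices $s^i\in\mathcal S$,
$$\sum_is^i\cdot x^i\le\sum_iJ(z^i)+V=J(x^{\mathcal N})+V. \tag{16}$$
This step uses only the non-strict form of the cut inequalities in (8).

*Step 2: Revenue.* Consider any message profile. Group the proxy penalties by the user whom they describe. By convexity of norms, their total is at least
$$\sum_i\big(2\|\bar z^i-z^i\|_\infty+2d^i\lambda^i\big).$$

Replace $\bar s^i,\bar z^i$ by $s^i,z^i$ in the first three terms of (10). These terms change by at most $c^i\lambda^i/2$, $2\|\bar z^i-z^i\|_\infty$ and $d^i\lambda^i$, respectively. The last estimate holds because $B^{ij}(\cdot,g^{ij})$ is $w^{ij}$-Lipschitz in $\|\cdot\|_1$.

By (9), the replaced terms sum over all users to $\sum_iJ(z^i)+V$. Since $d^i\ge c^i$ and $\sum_iJ(z^i)\ge J(y^{\mathcal N})$, we obtain
$$\sum_i\hat t^i\ge J(y^{\mathcal N})+V+\sum_ic^i\lambda^i/2. \tag{17}$$
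In particular, the mechanism is deficit-free.

*Step 3: Liability.* The entries of $\bar z^i$ lie in $[-d^i,c^i+d^i]$, so the second term of (10) is at most $3d^i$. We have $B^{ij}(a,g^{ij})\le w^{ij}\|a\|_1$, so the third is at most $2d^i$. Finally, $\|\beta^{ij}-o^j\|_\infty\le2d^j$ and $\|\pi^{ij}-s^j\|_1\le2$, so the fourth is at most $8d^i$. Thus
$$\hat t^i\le\bar s^i\cdot y^i+13d^i\le J(y^i)+13d^i. \tag{18}$$
This completes (b).

*Step 4: Welfare.* For every $x\in\mathcal X$, inequalities (14), (16) and (17) give
$$\sum_i\bar s^i\cdot x^i\le J(x^{\mathcal N})+\sum_i\hat t^i-J(y^{\mathcal N}).$$
Equivalently,
$$U(x)-U(y)\le\sum_i\big(v^i(x^i)-\bar s^i\cdot x^i-u^i(m)\big).$$
By (11), each summand is at most $r^i(m)$, which proves (c). In (d), the summands outside $F$ are nonpositive. Those in $F$ equal $\hat t^i-\bar s^i\cdot y^i$, which is at most $13d^i$ by (18).

*Step 5: Equilibria.* The tax (10) is affine in $(y^i,s^i,(g^{ij})_j)$ plus a convex function of user $i$'s proxies. Her payoff is therefore concave in her message.

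Given a competitive pair $(x,\mu)$, take $y=x$, all prices equal to $\mu$, the shifts from Step 1, and correct proxies. By (15), the last three terms of every tax vanish. By (1) and (11), this profile is a NE.

Conversely, those three terms vanish at any NE. Proxies on links of positive weight are then correct. Hence $\bar s^i=s^i$ and $\hat t^i=s^i\cdot y^i$, and $y^i$ maximizes $v^i(u)-s^i\cdot u$.

The cut inequalities in (8) are strict and finite in number, so they also hold for $(1-\kappa)w$ with some $\kappa\in(0,1)$. Apply (16) with these smaller weights, and (17) with the original ones:
$$J(y^{\mathcal N})+V\le\sum_is^i\cdot y^i\le J(y^{\mathcal N})+(1-\kappa)V.$$
Thus $V=0$. By (8), the links of positive weight connect the network, so all $s^i$ equal one vector $\mu$. The display then gives $\mu\cdot y^{\mathcal N}=J(y^{\mathcal N})$. Hence $(y,\mu)$ is a competitive pair, which completes (a). ∎

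## References

[1] X. Wei and A. Anastasopoulos, "Mechanism design for demand management in energy communities," arXiv:2012.00952, 2020.

[2] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees for private and public goods problems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[4] A. Sinha and A. Anastasopoulos, "A general mechanism design methodology for social utility maximization with linear constraints," arXiv:1503.02240, 2015.

[5] S. Sharma and D. Teneketzis, "Local public good provisioning in networks: A Nash implementation mechanism," arXiv:1208.0400, 2012.

[6] A. Postlewaite and D. Wettstein, "Feasible and continuous implementation," *Rev. Econ. Stud.*, vol. 56, 1989.

[7] M. Jeon, L. Tong, and Q. Zhao, "Price-based distributed scheduling of flexible demands in energy communities," arXiv:2607.15570, 2026.

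[8] L. Feuilloley and P. Fraigniaud, "Error-sensitive proof-labeling schemes," arXiv:1705.04144, 2017.

[9] D. Karlan, M. Möbius, T. Rosenblat, and A. Szeidl, "Trust and social collateral," *Q. J. Econ.*, vol. 124, 2009.

[10] A. Ambrus, M. Möbius, and A. Szeidl, "Consumption risk-sharing in social networks," *Amer. Econ. Rev.*, vol. 104, 2014.

[11] G. Ramseyer, A. Goel, and D. Mazières, "Liquidity in credit networks with constrained agents," arXiv:1910.02194, 2019.

[12] K. Eliaz, "Fault tolerant implementation," *Rev. Econ. Stud.*, vol. 69, 2002.

[13] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[14] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[15] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976.

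[16] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.
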